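\documentclass[11pt,reqno]{amsart}
\usepackage{fullpage,times,amssymb,amsmath,amsthm,enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\C}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1;#2\rangle}

\begin{document}

\title{Optimal Constants in Local and Global Uniform Convexity Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kerdreux, d'Aspremont and Pokutta showed that four properties of a centrally symmetric convex body are equivalent: a midpoint inequality of power type $p$, a scaling inequality, H\"older continuity of the linear oracle, and uniform convexity of the $p$-th power of the gauge. We prove these equivalences for every convex body, interior origin and reference norm, with constants depending only on $p$. All twelve constants are optimal for $p=2$, eight are optimal for every $p\geq3$, and each is always within a factor two of the optimum. In particular, the best constant in the equivalence between strongly convex sets and gauge sets is $8/5$. We also remove symmetry and strict convexity from the local equivalences, and characterize uniform convexity by local strong convexity in nearby directions.
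\end{abstract}

\maketitle

\section{Introduction}
The curvature of a feasible set enters complexity bounds in several forms. Frank-Wolfe methods are analysed through \emph{scaling inequalities} \cite{Dun79,GH15,KdP20,Pok26}, Follow the Leader through the continuity of the linear oracle \cite{Mol20}, and some accelerated methods through the strong convexity of the squared gauge \cite{ALLW18}. Kerdreux, d'Aspremont and Pokutta proved that these forms are equivalent, both globally and at a single boundary point \cite[Theorems 4.1 and 5.1]{KdP21}. Their theorems require central symmetry, and the local one also requires strict convexity. Their conversion between constants loses a factor exponential in the power type $p$. We remove both hypotheses and compute what each conversion must cost.

\subsection*{Gauges}
Throughout, $\C\subset\R^m$ is a compact convex set with $0\in\mathrm{Int}(\C)$. Its gauge $\|x\|_\C\triangleq\inf\{\lambda\geq0~|~x\in\lambda\C\}$ need not be even. Distances are measured in an arbitrary norm $\|\cdot\|$. One choice is the \emph{intrinsic norm} $\max\{\|x\|_\C,\|-x\|_\C\}$. The setting of \cite{KdP21} is that of a symmetric body with its intrinsic norm.

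\subsection*{Contributions}
Theorem \ref{th:global} compares the constants in the four global conditions. The comparisons do not involve the dimension, the norm, the asymmetry of $\C$ or the position of the origin. For example, if $\|(x+y)/2\|_\C\leq1-\alpha\|x-y\|^p$ on $\C$, then for all $x,y\in\R^m$ and $\lambda\in[0,1]$,
\begin{equation}\label{eq:headline}
\|\lambda x+(1-\lambda)y\|_\C^p\leq\lambda\|x\|_\C^p+(1-\lambda)\|y\|_\C^p-c_p\,\alpha\,\lambda(1-\lambda)\|x-y\|^p,
\end{equation}
where
\[
c_2=8/5,\qquad c_p=2p/3\ \text{ for }2<p<3,\qquad c_p=2\ \text{ for }p\geq3.
\]
For symmetric bodies, chaining the estimates of \cite[Remark 1]{KdP21} gives a value below $2^{2-p}$.

Theorem \ref{th:optimal} shows that $8/5$ and $2$ cannot be improved. More generally, it identifies all twelve best constants when $p=2$, eight when $p\geq3$ and six when $2<p<3$. We determine the remaining ones only up to a factor two.

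Theorem \ref{th:local} gives the local equivalences for an arbitrary body. It also adds a condition that reduces every power type to the quadratic one: within distance $\rho$ of the given normal, some direction has a local strong convexity constant of order at least $\rho^{(p-2)/(p-1)}$.

\subsection*{Related Works}
For norms, the equivalence between a modulus of power type and uniform convexity of $\|\cdot\|^p$ is classical \cite{Xu91,BCL94,BGHV09}. So is the use of monotonicity of the duality map \cite{Pru81,Xu91}, for which explicit moduli were recently given in \cite{Sip26}. Moduli of asymmetric bodies go back at least to \cite{ZZ93}.

The closest results without symmetry concern $p=2$. Molinaro \cite{Mol20} proved the conjecture of \cite{ALLW18} that a body which is strongly convex with respect to itself has a strongly convex squared gauge. The arXiv version of that paper states \eqref{eq:headline} for the intrinsic norm with the constant $2$. Our examples show that this value has to be lowered to $8/5$, see Section \ref{ssec:gaugesets}. Liu and Grimmer \cite{LG23} treat the Euclidean reference norm, with constants depending on the size of the set around the origin. Our intermediate estimate \eqref{eq:hessian} is a version of the second-order bounds in these two papers. To our knowledge, the optimal constants were not known for any $p$.

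Finally, almost every linear functional has quadratic growth at its maximizer over a compact convex set \cite[Proposition 8]{BDL09}. Our additional condition shows that a quantitative form of the resulting density is equivalent to uniform convexity.

\subsection*{Outline}
Section \ref{sec:prelim} collects standard facts and Section \ref{sec:moduli} contains two lemmas on scaling inequalities. The global and local equivalences are in Sections \ref{sec:global} and \ref{sec:local}. Section \ref{sec:examples} constructs the extremal bodies and Section \ref{sec:applications} gives two applications.

\subsection*{Notations}
We fix $p\geq2$, and set $q\triangleq p/(p-1)$ and $\bar p\triangleq\max\{p,3\}$. The dual of $\|\cdot\|$ is $\|\cdot\|_\star$, and $R\triangleq\max_{x\in\C}\|x\|$. We write $\sigma_\C(d)\triangleq\max_{x\in\C}\ip dx$ and let $F_\C(d)$ be the set of maximizers, so that $F_\C(0)=\C$. We call $(x,d)$ a \emph{normal pair} if $\sigma_\C(d)=1$ and $x\in F_\C(d)$. Every boundary point belongs to a normal pair. Finally,
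\[
f\triangleq\tfrac1p\|\cdot\|_\C^p .
\]

\section{Preliminaries}\label{sec:prelim}
The following facts do not require symmetry \cite[\S14, \S15, \S23]{Roc70}. We have $\|x\|_\C=\max\{\ip dx~|~\sigma_\C(d)=1\}$. Hence, for $t\geq0$, the inclusion $u+t\C\subset\C$ is equivalent to $\|u\|_\C\leq1-t$. Moreover $\partial\sigma_\C=F_\C$, the Fenchel conjugate of $f$ is $f^*=\frac1q\sigma_\C^q$, and the graph of $\partial f$ consists of the points $(rx,r^{p-1}d)$ with $r\geq0$ and $(x,d)$ a normal pair.

Consequently, a homogeneous inequality which is symmetric in two points of this graph only needs to be checked for
\begin{equation}\label{eq:reduction}
(x,d)\ \text{ and }\ (rz,r^{p-1}e),\qquad\text{with $(x,d)$, $(z,e)$ normal pairs and }0<r<1,
\end{equation}
the cases $r\in\{0,1\}$ following by continuity. For such points,
\begin{equation}\label{eq:triangle}
\|x-rz\|\leq(1-r)R+r\|x-z\|.
\end{equation}
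We also use that a convex function $\Phi:\R^m\to\R$ satisfies, for any choice of $x_t\in\partial\Phi(d+th)$,
\begin{equation}\label{eq:integration}
\Phi(d+h)-\Phi(d)=\int_0^1\ip h{x_t}\,dt,
\end{equation}
see \cite[Corollary 24.2.1]{Roc70}. The next lemma is standard, see \cite{AP95} and \cite[Proposition 3.4]{KdP21}.

\begin{lemma}[Pointwise Duality]\label{lem:duality}
Let $\Phi:\R^m\to\R$ be convex, $x\in\partial\Phi(d)$ and $c>0$. The two properties
\begin{align*}
\Phi(d+h)&\leq\Phi(d)+\ip hx+\tfrac{c^{1-q}}q\|h\|_\star^q&&\text{for all }h,\\
\Phi^*(y)&\geq\Phi^*(x)+\ip d{y-x}+\tfrac cp\|y-x\|^p&&\text{for all }y,
\end{align*}
are equivalent. Both hold if $c\|x'-x\|^{p-1}\leq\|d'-d\|_\star$ whenever $x'\in\partial\Phi(d')$.
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:duality}]
Since $\Phi(d)+\Phi^*(x)=\ip dx$, the right-hand sides are conjugate functions of $d+h$ and $y$, and conjugation reverses inequalities. For the last claim, insert $\|x_t-x\|\leq(t\|h\|_\star/c)^{q-1}$ in \eqref{eq:integration}.
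\end{proof}

\section{From Scaling Inequalities to Moduli of Sets and Functions}\label{sec:moduli}

\subsection{Moduli of Sets}
We first integrate a scaling inequality along parallel chords. The modulus is not assumed to be a power, which is needed in Section \ref{sec:examples}.

\begin{lemma}[Parallel Chords]\label{lem:chords}
Let $\omega\geq0$ be such that $\omega(t)/t$ is nondecreasing. Assume that $\ip d{x-y}\geq\omega(\|x-y\|)$ for every normal pair $(x,d)$ and every $y\in\C$. Then, for all $x,y\in\C$,
\[
\Big\|\frac{x+y}2\Big\|_\C\leq1-\frac12\int_0^{\|x-y\|}\frac{\omega(t)}t\,dt.
\]
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:chords}]
Write the two points as $u\pm v$ with $v\neq0$, and fix $b\in\C\setminus\{0\}$. For $t\in[0,1]$, let $\phi(t)$ be the largest $s$ for which both points $u\pm tv+sb$ lie in $\C$. By convexity, $\phi$ is nonnegative and nonincreasing.

Let $0<t<t'\leq1$. One of the points $u\pm tv+\phi(t)b$ is on $\partial\C$. Replacing $v$ by $-v$ if needed, assume it is $u+tv+\phi(t)b$, and complete it to a normal pair with a vector $d$. The hypothesis, applied to the other point, gives $2t\ip dv\geq\omega(2t\|v\|)$. Since $u+t'v+\phi(t')b\in\C$ and $\ip db\leq1$, we get
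\[
(t'-t)\frac{\omega(2t\|v\|)}{2t}\leq(t'-t)\ip dv\leq(\phi(t)-\phi(t'))\ip db\leq\phi(t)-\phi(t').
\]
Summing over finer and finer partitions gives $\phi(0)\geq I\triangleq\int_0^1\frac{\omega(2t\|v\|)}{2t}dt$. As $b$ was arbitrary, $u+I\C\subset\C$, which is the claim.
\end{proof}

\subsection{Moduli of Gauges}
To pass from the set to its gauge, we apply the scaling inequality at both ends of a chord. The threshold $p=3$ comes from this computation.

\begin{lemma}[Convexity of the Gauge]\label{lem:monotone}
Assume that $\ip d{x-y}\geq\beta\|x-y\|^p$ for every normal pair $(x,d)$ and every $y\in\C$, and that $0<\beta R^p\leq1$. Then, for all $x,y\in\R^m$ and $\lambda\in[0,1]$,
\begin{equation}\label{eq:zero}
\lambda f(x)+(1-\lambda)f(y)-f(\lambda x+(1-\lambda)y)\geq\frac\beta{\bar p}\lambda(1-\lambda)\|x-y\|^p.
\end{equation}
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:monotone}]
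We first show that, for $g_i\in\partial f(y_i)$,
\begin{equation}\label{eq:monotone}
\ip{g_1-g_2}{y_1-y_2}\geq\frac{p\beta}{\bar p}\|y_1-y_2\|^p.
\end{equation}
Take two points as in \eqref{eq:reduction}, and put $\epsilon=\|x-z\|$ and $t=r^{p-2}$. Using $\ip dx=\ip ez=1$,
\begin{align*}
M\triangleq\ip{d-r^{p-1}e}{x-rz}&=(1-r)(1-rt)+r\ip d{x-z}+rt\ip e{z-x}\\
&\geq\beta\big[(1-r)(1-rt)R^p+r(1+t)\epsilon^p\big].
\end{align*}
By \eqref{eq:triangle}, convexity of $s\mapsto s^{p/2}$ and the Cauchy-Schwarz inequality,
\[
\|x-rz\|^p\leq\big((1-r)R^{p/2}+r\epsilon^{p/2}\big)^2\leq\frac{\Theta M}\beta,
\]
where
\[
\Theta\triangleq\frac{1-r}{1-rt}+\frac r{1+t}=1+\frac{rt}{1+t}\cdot\frac{t-r}{1-rt}.
\]
If $p\geq3$, then $t\leq r$ and $\Theta\leq1$. If $2\leq p<3$, write $r=\exp(-2u)$ with $u>0$. Convexity of $\sinh$ on $\R_+$ gives
\[
0\leq\frac{t-r}{1-rt}=\frac{\sinh((3-p)u)}{\sinh((p-1)u)}\leq\frac{3-p}{p-1}.
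\]
Since $rt/(1+t)\leq1/2$ and $2(p-1)\geq p$, we obtain $\Theta\leq3/p$. This proves \eqref{eq:monotone}.

Now let $x,y\in\R^m$ and $w=\lambda x+(1-\lambda)y$. Choose $g_s\in\partial f(w+s(x-w))$ and $g'_s\in\partial f(w+s(y-w))$. By \eqref{eq:integration}, the left-hand side of \eqref{eq:zero} equals $\lambda(1-\lambda)\int_0^1\ip{g_s-g'_s}{x-y}ds$. The two base points differ by $s(x-y)$, so \eqref{eq:monotone} bounds the integrand below by $(p\beta/\bar p)s^{p-1}\|x-y\|^p$.
\end{proof}

\section{Optimal Equivalences between Global Conditions}\label{sec:global}
Items (a) and (b) below describe the boundary of $\C$, item (c) its linear oracle, and items (d) and (e) its gauge and support function.

\begin{theorem}[Global Uniform Convexity of an Arbitrary Body]\label{th:global}
Let $p\geq2$, let $\C\subset\R^m$ be compact and convex with $0\in\mathrm{Int}(\C)$, and let $\|\cdot\|$ be any norm. Each of the following conditions implies the others.
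\begin{enumerate}[label=(\alph*)]
\item (Midpoint modulus) For some $\alpha>0$ and all $x,y\in\C$,
\[
\Big\|\frac{x+y}2\Big\|_\C\leq1-\alpha\|x-y\|^p,\qquad\text{that is,}\qquad\frac{x+y}2+\alpha\|x-y\|^p\,\C\subset\C.
\]
\item (Scaling inequality) For some $\beta>0$, all normal pairs $(x,d)$ and all $y\in\C$,
\[
\ip d{x-y}\geq\beta\|x-y\|^p.
\]
\item (H\"older oracle) For some $\eta>0$, all normal pairs $(x,d)$, all $d'\in\R^m$ and all $x'\in F_\C(d')$,
\[
\eta\|x'-x\|^{p-1}\leq\|d'-d\|_\star.
\]
\item (Gauge convexity) For some $\mu>0$, all $x,y\in\R^m$ and all $g\in\partial f(x)$,
\[
f(y)\geq f(x)+\ip g{y-x}+\mu\|y-x\|^p.
\]
\item (Support smoothness) For some $L>0$, all $g,h\in\R^m$ and all $x\in\partial f^*(g)$,
\[
f^*(g+h)\leq f^*(g)+\ip hx+\tfrac Lq\|h\|_\star^q.
\]
\end{enumerate}
The best constants satisfy $L=(p\mu)^{1-q}$ and the twelve inequalities below, where an entry $c$ in row $X$ and column $Y$ means $Y\geq cX$:
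\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|cccc}
&\alpha&\beta&\eta&\mu\\\hline
\alpha&&2&2&2/\bar p\\
\beta&1/(2p)^{\,\dagger}&&1&1/\bar p\\
\eta&1/(4p)&1/p&&1/(2p)^{\,\dagger}\\
\mu&1/(2p)^{\,\dagger}&1&1^{\,\dagger}&
\end{array}
\]
When $p=2$, the entry $2/\bar p$ is replaced by $4/5$.
\end{theorem}

The daggers refer to the next statement, which is proved in Section \ref{sec:examples}.

\begin{theorem}[Optimality]\label{th:optimal}
The following hold even if the table is only required to be valid for planar bodies with their intrinsic norm.
\begin{enumerate}[label=(\roman*)]
\item For $p=2$, no entry can be increased.
\item For $p>2$, no entry without a dagger can be increased, except possibly the two entries containing $\bar p$ when $p<3$. These cannot be increased by a factor larger than $3/p$.
\item No entry with a dagger can be increased by a factor larger than $2$.
\end{enumerate}
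\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:global}]
Let $\alpha,\beta,\eta,\mu$ be the best constants, set to zero when the condition fails. The first two steps follow \cite{KdP21}.

\medskip
(a) $\implies$ (b). We have $1-\frac12\ip d{x-y}=\ip d{(x+y)/2}\leq\|(x+y)/2\|_\C$, so $\beta\geq2\alpha$.

\medskip
(b) $\implies$ (c). Since $\ip{d'}{x-x'}\leq0$, we have $\beta\|x-x'\|^p\leq\ip{d-d'}{x-x'}$, so $\eta\geq\beta$.

We record a consequence. Take $x\in\C$ with $\|x\|=R$, and $\ell$ with $\|\ell\|_\star=1$ and $\ip\ell x=R$. Then $(x,\ell/R)$ is a normal pair, and (c) with $d'=0$ and $x'=0$ yields
\begin{equation}\label{eq:radius}
2\alpha\leq\beta\leq\eta\leq R^{-p}.
\end{equation}
This is what allows us to eliminate $R$ from the estimates below.

\medskip
(b) $\implies$ (a). Lemma \ref{lem:chords} with $\omega(t)=\beta t^p$ gives $\alpha\geq\beta/(2p)$.

\medskip
(c) $\implies$ (b). Apply Lemma \ref{lem:duality} to $\Phi=\sigma_\C$, whose conjugate vanishes on $\C$. This gives $\beta\geq\eta/p$.

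\medskip
(c) $\implies$ (a). Let $\sigma_\C(d)=1$, $h\in\R^m$ and $x_t\in F_\C(d+th)$. For $t>0$, the larger of the two numbers $\sigma_\C(d\pm th)$ is at least $1$. Dividing both directions by it and applying (c), we get $\eta\|x_t-x_{-t}\|^{p-1}\leq2t\|h\|_\star$. Hence, for $x,y\in\C$,
\begin{align*}
\ip d{x+y}+\ip h{x-y}-2&\leq\sigma_\C(d+h)+\sigma_\C(d-h)-2\\
&=\int_0^1\ip h{x_t-x_{-t}}dt\leq\frac{\eta^{1-q}}{2q}\|2h\|_\star^q.
\end{align*}
Optimizing in $h$ gives $2-\ip d{x+y}\geq\frac\eta{2p}\|x-y\|^p$. Maximizing $\ip d{x+y}$ over $d$ gives $\alpha\geq\eta/(4p)$.

\medskip
(d) $\iff$ (e). This is Lemma \ref{lem:duality} with $\Phi=f^*$ and $c=p\mu$.

\medskip
(d) $\implies$ (b). If $(x,d)$ is a normal pair and $y\in\C$, then $d\in\partial f(x)$ and $f(y)\leq f(x)$. So $\beta\geq\mu$, and the rest of the last row follows from the second row.

\medskip
(b) $\implies$ (d). Lemma \ref{lem:monotone} applies by \eqref{eq:radius}. Dividing \eqref{eq:zero} by $1-\lambda$ and letting $\lambda\to1$ gives $\mu\geq\beta/\bar p\geq2\alpha/\bar p$. Multiplying \eqref{eq:zero} by $p$ also proves \eqref{eq:headline} for $p>2$.

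\medskip
(c) $\implies$ (d). Take two points as in \eqref{eq:reduction} and put $\theta=\|d-r^{p-1}e\|_\star$. By (c), $\eta\|x-z\|^{p-1}\leq\theta$. Also $R\theta\geq\ip{d-r^{p-1}e}x\geq1-r$, so \eqref{eq:radius} gives $\eta(1-r)R^{p-1}\leq\theta$. By \eqref{eq:triangle} and convexity,
\[
\eta\|x-rz\|^{p-1}\leq\eta(1-r)R^{p-1}+\eta r\|x-z\|^{p-1}\leq2\theta.
\]
Lemma \ref{lem:duality} with $\Phi=f^*$ and $c=\eta/2$ now gives $\mu\geq\eta/(2p)$.

\medskip
(a) $\implies$ (d) when $p=2$. Fix $u,v\in\R^m$ and let $D_t=f(u+tv)+f(u-tv)-2f(u)$. Suppose first that $u\neq0$ and that $t>0$ is small. Write $\{u+tv,u-tv\}=\{ax,bz\}$ with $x,z\in\partial\C$ and $a\geq b>0$, and put $\epsilon=\|x-z\|$. From $u=\frac{a-b}2x+b\frac{x+z}2$ we get $\|u\|_\C\leq\frac{a+b}2-b\alpha\epsilon^2$. Therefore
\[
D_t=\frac{(a-b)^2}4+\Big(\frac{a+b}2\Big)^2-\|u\|_\C^2\geq\frac{(a-b)^2}4+2\|u\|_\C\,b\alpha\epsilon^2.
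\]
By the Cauchy-Schwarz inequality,
\[
4t^2\|v\|^2\leq\big((a-b)R+b\epsilon\big)^2\leq\Big(4R^2+\frac b{2\alpha\|u\|_\C}\Big)D_t.
\]
Since $b\to\|u\|_\C$ as $t\to0$, we obtain $\liminf D_t/t^2\geq c\|v\|^2$ with $1/c=R^2+1/(8\alpha)$. The same bound holds at $u=0$, because $\|\pm v\|_\C\geq\|v\|/R$.

It follows that $s\mapsto f(u+sv)-\frac c2\|v\|^2s^2$ is convex. Otherwise, after slightly decreasing $c$ and subtracting an affine function, it would have a local maximum, contradicting the bound on second differences. Together with \eqref{eq:radius}, this gives
\begin{equation}\label{eq:hessian}
\frac1{2\mu}\leq\frac1c=R^2+\frac1{8\alpha}\leq\frac5{8\alpha}.
\end{equation}
Thus $\mu\geq4\alpha/5$, and the same convexity property proves \eqref{eq:headline} for $p=2$.
\end{proof}

\begin{remark}\label{rem:sphere}
Condition (c) forces $F_\C(d)=\{\nabla\sigma_\C(d)\}$ for $d\neq0$. In \cite{KdP21} it is stated only for $\sigma_\C(d')=1$. For a symmetric body with its intrinsic norm, this changes $\eta$ by a factor at most $2$, since $\|d-d'/\|d'\|_\star\|_\star\leq2\|d-d'\|_\star$; the case $d'=0$ follows by a limit and convexity. Hence Theorem \ref{th:global} contains \cite[Theorem 4.1]{KdP21}.
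\end{remark}

\section{Equivalences between Local Conditions}\label{sec:local}
We now work at one normal pair, and $\C$ may have flat faces. Let $\Delta$ be the least number for which some Euclidean norm $|\cdot|$ satisfies $|x|\leq\|x\|\leq\Delta|x|$. Thus $\Delta=1$ for a Euclidean reference norm, and $\Delta\leq\sqrt m$ in general by John's theorem. By the argument of Remark \ref{rem:sphere}, the equivalence of (a)--(d) below contains \cite[Theorem 5.1]{KdP21}. Item (e) is the additional condition.

\begin{theorem}[Local Uniform Convexity of an Arbitrary Body]\label{th:local}
In the setting of Theorem \ref{th:global}, fix a normal pair $(x^*,d)$. Each of the following conditions implies the others.
\begin{enumerate}[label=(\alph*)]
\item (Local scaling) For some $\beta>0$ and all $y\in\C$, we have $\ip d{x^*-y}\geq\beta\|x^*-y\|^p$. Equivalently, the modulus of rotundity $\inf\{\ip d{x^*-y}~|~y\in\C,\ \|x^*-y\|\geq\epsilon\}$ is at least $\beta\epsilon^p$.
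\item (Local H\"older oracle) For some $\eta>0$, all $d'$ and all $x'\in F_\C(d')$, we have $\eta\|x'-x^*\|^{p-1}\leq\|d'-d\|_\star$.
\item (Local gauge convexity) For some $\mu>0$ and all $y$, we have $f(y)\geq\frac1p+\ip d{y-x^*}+\mu\|y-x^*\|^p$.
\item (Local support smoothness) For some $L>0$ and all $h$, we have $f^*(d+h)\leq\frac1q+\ip h{x^*}+\frac Lq\|h\|_\star^q$.
\item (Nearby strong convexity) For some $\gamma>0$ and every $\rho>0$, there are $d_\rho\in\R^m$ and $x_\rho\in\C$ with
\[
\|d_\rho-d\|_\star\leq\rho\qquad\text{and}\qquad\ip{d_\rho}{x_\rho-y}\geq\gamma\rho^{2-q}\|x_\rho-y\|^2\quad\text{for all }y\in\C.
\]
\end{enumerate}
The best constants satisfy
\begin{gather}
\beta\leq\eta\leq p\beta,\qquad\frac{\beta^{q-1}}{2\Delta^2}\leq\gamma\leq3\eta^{q-1},\label{eq:local1}\\
\max\big\{(p\beta)^{1-q},R^q\big\}\leq L=(p\mu)^{1-q}\leq(p\beta)^{1-q}+R^q.\label{eq:local2}
\end{gather}
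\end{theorem}
\begin{proof}[Proof of Theorem \ref{th:local}]
The proofs of $\beta\leq\eta\leq p\beta$, $\mu\leq\beta$ and $L=(p\mu)^{1-q}$ in Theorem \ref{th:global} use a single normal pair, so they apply here. Taking $y=tx$ in (c), with $x\in\C$, $\|x\|=R$ and $t\to\infty$, gives $p\mu R^p\leq1$, that is, $L\geq R^q$.

\medskip
(a) $\implies$ (c). Write $y=rz$ with $z\in\partial\C$ and $r\geq0$, and put $\epsilon=\min\{1,r\}\|z-x^*\|$. Then $\|y-x^*\|\leq R|r-1|+\epsilon$. Since $|s^{p-1}-1|\geq|s-1|^{p-1}$ for $s\geq0$,
\[
D\triangleq f(y)-\frac1p-\ip d{y-x^*}=\int_1^r(s^{p-1}-1)\,ds+r\ip d{x^*-z}\geq\frac{|r-1|^p}p+\beta\epsilon^p.
\]
H\"older's inequality gives $\|y-x^*\|^p\leq\big(R^q+(p\beta)^{1-q}\big)^{p-1}pD$, which completes \eqref{eq:local2}.

\medskip
(a) $\implies$ (e). We use a farthest point argument, as in the proof of Straszewicz's theorem \cite[Theorem 18.6]{Roc70}. Let $(\cdot\,|\,\cdot)$ be the inner product of $|\cdot|$. Put $\epsilon_\rho=(\rho/\beta)^{q-1}$ and define $\tau$ by
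\[
2\tau=\rho/\epsilon_\rho=\beta\epsilon_\rho^{p-2}=\beta^{q-1}\rho^{2-q}.
\]
Let $x_\rho$ maximize $\ip dy+\tau|y-x^*|^2$ over $y\in\C$, and let $\epsilon=\|x_\rho-x^*\|$. Comparison with $y=x^*$ gives $\beta\epsilon^p\leq\tau\epsilon^2$, which forces $\epsilon\leq\epsilon_\rho$. Define $d_\rho$ by $\ip{d_\rho}v=\ip dv+2\tau(x_\rho-x^*\,|\,v)$. Then $\|d_\rho-d\|_\star\leq2\tau\epsilon\leq\rho$. Expanding the square, the maximality of $x_\rho$ reads
\[
\ip{d_\rho}{x_\rho-y}\geq\tau|x_\rho-y|^2\geq\frac\tau{\Delta^2}\|x_\rho-y\|^2\qquad\text{for all }y\in\C.
\]

(e) $\implies$ (b). Let $x'\in F_\C(d')$ and $\rho>\|d'-d\|_\star$. Then
\[
\gamma\rho^{2-q}\|x_\rho-x'\|^2\leq\ip{d_\rho-d'}{x_\rho-x'}\leq2\rho\|x_\rho-x'\|,
\]
so $\|x_\rho-x'\|\leq2\rho^{q-1}/\gamma$. In the same way, $\|x_\rho-x^*\|\leq\rho^{q-1}/\gamma$. Adding these bounds and letting $\rho$ decrease to $\|d'-d\|_\star$ gives $\eta\geq(\gamma/3)^{p-1}$.
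\end{proof}

The global constants are the infima of the local ones. Hence the local inequalities $\mu\leq\beta\leq\eta\leq p\beta$ are optimal by Theorem \ref{th:optimal}, and \eqref{eq:local1} adds one more condition to Theorem \ref{th:global}.

\begin{corollary}
The conditions of Theorem \ref{th:global} hold if and only if Theorem \ref{th:local}(e) holds, with one value of $\gamma$, at every $d$ with $\sigma_\C(d)=1$.
\end{corollary}

\begin{remark}
The order $\Delta^{-2}$ in \eqref{eq:local1} is optimal for every $p>2$. Let $\C$ be the unit ball of $\ell_p^m$, $m\geq2$, with its own norm. Then $\Delta^2=m^{1-2/p}$, and $\beta\geq2\alpha\geq2^{1-p}/p$ by Clarkson's inequality \cite{Cla36}. Take $\rho=1$ in (e). The boundary point $x_\rho$ has two coordinates of size at most $(m-1)^{-1/p}$. For a unit vector $v$ supported on them with $\ip{d_\rho}v=0$,
\[
\|x_\rho+sv\|_p\leq1+(p-1)(m-1)^{2/p-1}s^2+o(s^2).
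\]
Testing (e) at $y=(x_\rho+sv)/\|x_\rho+sv\|_p$ and using $\|d_\rho\|_q\leq2$ gives $\gamma\leq4(p-1)/\Delta^2$.
\end{remark}

\section{Extremal Bodies}\label{sec:examples}
We use two families of planar bodies, with coordinates $(s,h)$ and reference norm $\|\cdot\|_\infty$. In both, the intrinsic norm is asymptotic to a multiple of $\|\cdot\|_\infty$. The constants $\alpha,\beta,\eta,\mu$ are monotone and homogeneous of degree $-p$ in the norm, so their ratios have the same asymptotics for the two norms.

Each body is defined by finitely many differentiable convex constraints $\psi\leq1$ with $\psi(0)<1$. For a constraint $\psi$ active at $x=(s,h)$ and a point $y=x+(a,b)\in\C$, we write
\[
\epsilon=\max\{|a|,|b|\},\qquad S=\ip{\nabla\psi(x)}x>0,\qquad G=\ip{\nabla\psi(x)}{x-y}.
\]
Since $\psi(y)\leq\psi(x)$,
\begin{equation}\label{eq:bregman}
G\geq\psi(y)-\psi(x)-\ip{\nabla\psi(x)}{y-x}\geq0.
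\end{equation}
In a normal pair $(x,d)$, the vector $d$ is a convex combination of the vectors $\nabla\psi(x)/S$ over the active constraints. To prove a scaling inequality, it is therefore enough to bound each $G/S$ from below.

\subsection{Needles}
The first body is a thin curved triangle whose tip is cut off just behind the origin. Its short side is slanted, with a curvature that we choose. Fix $k\in\{\frac12,1,2\}$, let $n\to\infty$, put $\delta=e^{-2n}$, and define $\C_n$ by the four constraints
\[
\psi_1=s+h+kh^2,\qquad\psi_2=-\frac s\delta+kh^2,\qquad\psi_\pm=\frac{\pm h-s/n}\delta+e^{ns}-1.
\]
On $\C_n$ we have $-\delta\leq s\leq1+|h|$ and $|h|\leq s/n+2\delta$. Hence $h=O(1/n)$, $s\leq1+O(1/n)$, $\delta ne^{ns}=o(1)$, and the diameter is at most $1+o(1)$. The point $(1,0)$ lies in $\C_n$ with only $\psi_1$ active, so $R\geq1$. The functions $\psi(\delta s,\delta h)$ converge locally uniformly to $0$, $-s$ and $\pm h$. Thus $\delta^{-1}(\C_n\cap-\C_n)\to[-1,1]^2$, and the intrinsic norm is $(1+o(1))\delta^{-1}\|\cdot\|_\infty$.

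\begin{lemma}[Constants of the Needle]\label{lem:needle}
If $k=2$, then $\alpha\geq\frac12-o(1)$ for every fixed $p\geq2$. When $p=2$, we also have $\beta\geq1-o(1)$ if $k=1$, $\eta\geq1-o(1)$ if $k=\frac12$, and $\mu\leq k/(1+2k)$ in all three cases.
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:needle}]
Put $\epsilon_0=n^{-1/2}$. We claim that the hypothesis of Lemma \ref{lem:chords} holds with
\begin{equation}\label{eq:omega}
\omega(\epsilon)=(1-o(1))\begin{cases}k\epsilon^2&\text{if }\epsilon\leq\epsilon_0,\\ \epsilon&\text{if }\epsilon>\epsilon_0,\end{cases}
\end{equation}
where $o(1)$ is independent of $\epsilon$. Recall that $b=O(1/n)=o(\epsilon_0)$.

For $\psi_1$, we have $S=1+kh^2$ and $G=|a+(1+2kh)b|$, while \eqref{eq:bregman} gives $G\geq kb^2$. If $\epsilon>\epsilon_0$, then $G\geq(1-o(1))\epsilon$. If $\epsilon\leq\epsilon_0$ and $G<k\epsilon^2$, then $G=o(\epsilon)$. This forces $|b|\geq(1-o(1))\epsilon$, so $G\geq(1-o(1))k\epsilon^2$.

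For $\psi_2$, again $S=1+kh^2$ and $G\geq kb^2$. If $\epsilon=|b|$, then $\epsilon\leq\epsilon_0$ and this suffices. If $\epsilon=|a|$, then $G=|a/\delta-2khb|\geq\epsilon$.

For $\psi_\pm$, we have $S=2+(ns-1)e^{ns}\leq(1+o(1))ne^{ns}$. If $\epsilon=|b|$, then $G\geq(1-o(1))\epsilon/\delta\geq S\epsilon$. If $\epsilon=|a|$, then \eqref{eq:bregman} and the inequality $e^z-1-z\geq z^2/(2+|z|)$ give
\[
\frac GS\geq\frac{e^{ns}(e^{na}-1-na)}S\geq(1-o(1))\frac{n\epsilon^2}{2+n\epsilon}.
\]
This implies \eqref{eq:omega} in both ranges, and the claim is proved.

Let $k=2$. Up to a factor $1-o(1)$, Lemma \ref{lem:chords} bounds $1-\|(x+y)/2\|_\C$ below by $\epsilon^2/2$ when $\epsilon\leq\epsilon_0$, and by $(\epsilon_0^2+\epsilon-\epsilon_0)/2$ otherwise. In the second case $\epsilon-\epsilon_0\geq(1-o(1))(\epsilon^2-\epsilon_0^2)$, because $\epsilon+\epsilon_0\leq1+o(1)$. Since also $\epsilon^2\geq(1-o(1))\epsilon^p$, we get $\alpha\geq\frac12-o(1)$.

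From now on $p=2$. For $k=1$, \eqref{eq:omega} and the bound on the diameter give $\beta\geq1-o(1)$.

Let $k=\frac12$. Take a normal pair $(x,d)$ and $x'\in F_\C(d')$ with $\epsilon=\|x-x'\|>0$, and put $\theta=\|d-d'\|_\star$. Adding the scaling inequalities at $x$ and $x'$ gives $\theta\epsilon\geq(1+\sigma_\C(d'))\omega(\epsilon)$. If $\epsilon>\epsilon_0$, then $\theta\geq1-o(1)$. If $\theta<\epsilon\leq\epsilon_0$, then $\sigma_\C(d')\geq1-R\theta=1-o(1)$. In every case $\theta\geq(1-o(1))\epsilon$, so $\eta\geq1-o(1)$.

Finally, near $(1,0)$ the gauge $w$ solves $w^2=(s+h)w+kh^2$. Hence $f=\frac12(s+h)^2+kh^2+O(h^4)$. Test Theorem \ref{th:global}(d) at $x=(1,0)$ and $y=x+t(1,-\frac1{1+2k})$, and let $t\to0$. This gives
\[
\mu\leq\frac12\Big(\frac{2k}{1+2k}\Big)^2+\frac k{(1+2k)^2}=\frac k{1+2k}.\qedhere
\]
\end{proof}

\subsection{Rounded Squares}
The second family is centrally symmetric. Let $\varphi:\R\to\R_+$ be strictly convex and continuously differentiable. Let $\alpha_\varphi,\beta_\varphi,\eta_\varphi$ be the infima, over $s\neq s'$ in $[-1,1]$, of
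\[
\frac{\frac{\varphi(s)+\varphi(s')}2-\varphi(\frac{s+s'}2)}{|s-s'|^p},\qquad
\frac{\varphi(s')-\varphi(s)-\varphi'(s)(s'-s)}{|s-s'|^p},\qquad
\frac{|\varphi'(s)-\varphi'(s')|}{|s-s'|^{p-1}},
\]
respectively. Let $\mathcal Q_\tau$ be the intersection of $\{h+\tau\varphi(s)\leq1\}$ with its rotations by multiples of $\pi/2$. As $\tau\to0$, it lies between $(1-O(\tau))[-1,1]^2$ and $[-1,1]^2$, and its boundary consists of four arcs. The top arc is the graph of $1-\tau\varphi$ over an interval $I_\tau$ tending to $[-1,1]$.

\begin{lemma}[Constants of the Rounded Square]\label{lem:square}
Assume $\beta_\varphi>0$. As $\tau\to0$, the constants of $\mathcal Q_\tau$ satisfy $\limsup\alpha/\tau\leq\alpha_\varphi$, $\beta/\tau\to\beta_\varphi$, $\eta/\tau\to\eta_\varphi$ and $\mu/\tau\to\beta_\varphi$.
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:square}]
On the top arc, the normalized normal is $(\tau\varphi'(s),1)/S$ with $S=1+O(\tau)$, and points with abscissas $s,s'$ are at distance $|s-s'|$. The upper bounds on $\alpha,\beta,\eta$ follow by testing two such points, with $s,s'$ fixed in $]-1,1[$. For $\alpha$, bound the gauge of their midpoint from below by pairing it with the normal at abscissa $(s+s')/2$. For $\eta$, divide both gradients by the same $S$.

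For the lower bound on $\beta$, we may assume by symmetry that $\psi$ is the top constraint. If $\epsilon=|a|$, then \eqref{eq:bregman} gives $G\geq\tau\beta_\varphi\epsilon^p$. If $\epsilon=|b|$, then $G\geq(1-O(\tau))\epsilon$, which is a stronger bound for small $\tau$ since $\epsilon\leq2$. Hence $\beta/\tau\to\beta_\varphi$. As $\beta\to0$ and $R\leq1$, \eqref{eq:local2} gives $\mu/\beta\to1$.

For the lower bound on $\eta$, take a normal pair $(x,d)$ and $x'\in F_{\mathcal Q_\tau}(d')$ with $x'\neq x$. We may assume $\|d-d'\|_1\leq2^{p-1}\tau\eta_\varphi$, as there is otherwise nothing to prove. The segment $[d,d']$ is not contained in the normal cone of a single corner. It therefore contains a normal to one of the arcs, say the top one. Then $d=(u,v)$ and $d'=(u',v')$ are both $(0,1)+O(\tau)$, so $x$ and $x'$ lie on the closed top arc, with abscissas $s,s'$. By optimality, $\tau\varphi'(s)$ and $\tau\varphi'(s')$ are the projections of $u/v$ and $u'/v'$ onto the interval $\tau\varphi'(I_\tau)$. Thus
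\[
\tau\eta_\varphi|s-s'|^{p-1}\leq|u/v-u'/v'|\leq(1+O(\tau))\|d-d'\|_1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:optimal}]
Write $X\to Y$ for the entry in row $X$ and column $Y$.

For the needle with $k=2$, Lemma \ref{lem:needle}, \eqref{eq:radius} and $R\geq1$ show that $2\alpha$, $\beta$ and $\eta$ tend to $1$. Theorem \ref{th:global}(d) at $x=0$ gives $\mu\leq1/p$. So $\alpha\to\beta$, $\alpha\to\eta$ and $\beta\to\eta$ are optimal. The entries $\alpha\to\mu$ and $\beta\to\mu$ are optimal up to the factor $\bar p/p$, and $\eta\to\mu$ up to the factor $2$. When $p=2$, the choices $k=2,1,\frac12$ give respectively
\[
\mu/\alpha\leq\tfrac45+o(1),\qquad\mu/\beta\leq\tfrac13+o(1),\qquad\mu/\eta\leq\tfrac14+o(1).
\]

For the other six entries we use Lemma \ref{lem:square}. It shows at once that $\mu\to\beta$ is optimal.
\begin{itemize}
\item For $\varphi=|s|^p$, we have $\alpha_\varphi\leq2^{-p}$ and $\eta_\varphi\geq p2^{2-p}$. So $\eta\to\alpha$ is optimal.
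\item For $\varphi=|1+s|^p$, we have $\beta_\varphi\leq1$ and $\eta_\varphi\geq p$. So $\eta\to\beta$ is optimal.
\item For $\varphi=|1+s|^p+|1-s|^p$, the pair $\pm1$ gives $\alpha_\varphi\leq1-2^{1-p}$. On $[s,s']\subset[-1,1]$ we have $\varphi''(t)\geq p(p-1)\big((t-s)^{p-2}+(s'-t)^{p-2}\big)$, and Taylor's formula gives $\beta_\varphi\geq p$. So $\beta\to\alpha$ and $\mu\to\alpha$ are optimal up to the factor $2(1-2^{1-p})$, which equals $1$ when $p=2$.
\item For $\varphi=s^2$, we have $\eta_\varphi=2\beta_\varphi$. So $\mu\to\eta$ is optimal up to the factor $2$.
\end{itemize}
It remains to treat $\mu\to\eta$ when $p=2$. The Euclidean unit disc has $\mu=\frac12$, and the choice $d'=0$, $x'=-x$ gives $\eta\leq\frac12$.
\end{proof}

\section{Applications}\label{sec:applications}

\subsection{Strongly Convex Sets and Gauge Sets}\label{ssec:gaugesets}
Following \cite{ALLW18,Mol20}, let $\Lambda(\C)$ be the largest $\Lambda$ such that $\frac{x+y}2+\Lambda\|x-y\|_\C^2\,\C\subset\C$ for all $x,y\in\C$. Let $\Gamma(\C)$ be the largest $\Gamma$ such that, for all $x,y\in\R^m$ and $\lambda\in[0,1]$,
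\[
\|\lambda x+(1-\lambda)y\|_\C^2\leq\lambda\|x\|_\C^2+(1-\lambda)\|y\|_\C^2-\Gamma\lambda(1-\lambda)\|x-y\|_\C^2.
\]

\begin{corollary}[Best Constants for Gauge Sets]\label{cor:gaugesets}
We have $\frac85\Lambda(\C)\leq\Gamma(\C)\leq8\Lambda(\C)$, and both constants are optimal.
\end{corollary}
\begin{proof}[Proof of Corollary \ref{cor:gaugesets}]
Exchanging $x$ and $y$ shows that $\|x-y\|_\C$ can be replaced by the intrinsic norm in both definitions. With this norm and $p=2$, we have $\Lambda=\alpha$. We also have $\Gamma=2\mu$: one inequality follows by letting $\lambda\to1$, and the other by applying Theorem \ref{th:global}(d) at $\lambda x+(1-\lambda)y$. Theorems \ref{th:global} and \ref{th:optimal} conclude.
\end{proof}

The upper bound is \cite[Lemma 3]{GH15}. Theorem 1 in the arXiv version of \cite{Mol20} states $\Gamma\geq2\Lambda$, which fails for the needle with $k=2$ and large $n$. The proof of Lemma 6 there bounds $\ip{\nabla\|x\|_K}y^2$ by $\|y\|_K^2$, and for an asymmetric gauge this can fail when the pairing is negative. The qualitative equivalence proved in that paper is unaffected.

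\subsection{Generalization Bounds without Symmetry}
The next result extends \cite[Theorem 6.5]{KdP21} to asymmetric classes of linear predictors, with an explicit constant.

\begin{corollary}[Rademacher Averages]\label{cor:rademacher}
Assume Theorem \ref{th:global}(a). Let $\|d_i\|_\star\leq D$ for $i=1,\dots,n$, and let $(\varepsilon_i)$ be independent uniform signs. With $c_p$ as in \eqref{eq:headline},
\[
\mathbb E\Big[\sup_{w\in\C}\frac1n\sum_{i=1}^n\varepsilon_i\ip{d_i}w\Big]\leq\frac D{(c_p\,\alpha\,n)^{1/p}}.
\]
\end{corollary}
\begin{proof}[Proof of Corollary \ref{cor:rademacher}]
We use the classical induction recalled in \cite[Proposition 6.4]{KdP21}. Let $Z_j=\sum_{i\leq j}\varepsilon_id_i$. Theorem \ref{th:global}(e) gives $\mathbb E\sigma_\C^q(Z_j)\leq\mathbb E\sigma_\C^q(Z_{j-1})+LD^q$, since the linear term has mean zero. By Jensen's inequality, $\frac1n\mathbb E\sigma_\C(Z_n)\leq\frac1n(nL)^{1/q}D=D(p\mu n)^{-1/p}$. Finally, $p\mu\geq c_p\alpha$.
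\end{proof}

\begin{thebibliography}{BGHV09}
\small
\bibitem[ALLW18]{ALLW18} J. Abernethy, K. Lai, K. Levy, and J.-K. Wang. Faster rates for convex-concave games. In \emph{Conference on Learning Theory}, pages 1595--1625, 2018.
\bibitem[AP95]{AP95} D. Az\'e and J.-P. Penot. Uniformly convex and uniformly smooth convex functions. \emph{Ann. Fac. Sci. Toulouse Math.}, 4:705--730, 1995.
\bibitem[BCL94]{BCL94} K. Ball, E. Carlen, and E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. \emph{Invent. Math.}, 115:463--482, 1994.
\bibitem[BDL09]{BDL09} J. Bolte, A. Daniilidis, and A. S. Lewis. Generic identifiability and second-order sufficiency in tame convex optimization. arXiv:0901.3117, 2009.
\bibitem[BGHV09]{BGHV09} J. Borwein, A. Guirao, P. H\'ajek, and J. Vanderwerff. Uniformly convex functions on Banach spaces. \emph{Proc. Amer. Math. Soc.}, 137:1081--1091, 2009.
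\bibitem[Cla36]{Cla36} J. Clarkson. Uniformly convex spaces. \emph{Trans. Amer. Math. Soc.}, 40:396--414, 1936.
\bibitem[Dun79]{Dun79} J. Dunn. Rates of convergence for conditional gradient algorithms near singular and nonsingular extremals. \emph{SIAM J. Control Optim.}, 17:187--211, 1979.
\bibitem[GH15]{GH15} D. Garber and E. Hazan. Faster rates for the Frank-Wolfe method over strongly-convex sets. In \emph{International Conference on Machine Learning}, 2015.
\bibitem[KdP20]{KdP20} T. Kerdreux, A. d'Aspremont, and S. Pokutta. Projection-free optimization on uniformly convex sets. arXiv:2004.11053, 2020.
\bibitem[KdP21]{KdP21} T. Kerdreux, A. d'Aspremont, and S. Pokutta. Local and global uniform convexity conditions. arXiv:2102.05134, 2021.
\bibitem[LG23]{LG23} N. Liu and B. Grimmer. Gauges and accelerated optimization over smooth and/or strongly convex sets. arXiv:2303.05037, 2023.
\bibitem[Mol20]{Mol20} M. Molinaro. Curvature of feasible sets in offline and online optimization. arXiv:2002.03213, 2020. Journal version in \emph{Math. Oper. Res.}, 48:865--884, 2023.
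\bibitem[Pok26]{Pok26} S. Pokutta. Frank-Wolfe beyond $1/t$ convergence. arXiv:2604.28006, 2026.
\bibitem[Pr\"u81]{Pru81} J. Pr\"u\ss. A characterization of uniform convexity and applications to accretive operators. \emph{Hiroshima Math. J.}, 11:229--234, 1981.
\bibitem[Roc70]{Roc70} R. T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.
\bibitem[Sip26]{Sip26} A. Sipo\c{s}. Further quantitative moduli around uniform convexity. arXiv:2607.13969, 2026.
\bibitem[Xu91]{Xu91} H.-K. Xu. Inequalities in Banach spaces with applications. \emph{Nonlinear Anal.}, 16:1127--1138, 1991.
\bibitem[ZZ93]{ZZ93} C. Zanco and A. Zucchi. Moduli of rotundity and smoothness for convex bodies. \emph{Boll. Un. Mat. Ital. B}, 7:833--855, 1993.
\end{thebibliography}

\end{document}
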